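\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Thin-Layer Limit of Reset-Integral Sliding Mode Control for Linear Systems with an Uncertain Input Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines the limit, as the boundary layer shrinks, of a zero-crossing reset controller (RC) with one reset state combined with an integral sliding-mode controller (ISMC), when the plant has a constant uncertain input gain. Along trajectories with nondegenerate crossings, the limit is a reset system whose reset coefficient $\gamma$ is replaced by $\gamma^N$, where $N$ is given by a scalar recursion. It can differ from the nominal loop only if the plant has relative degree one, $\gamma\neq0$, the gain is mismatched, and any enforced dwell time is at most of the order of the layer. In that regime, for every gain error smaller than $|\gamma|$, there is a reset loop that is input-to-state stable (ISS) at both the nominal and the true gain, and that every sufficiently thin layer destabilizes. Subtracting a multiple of the sliding variable from the reset trigger removes the effect. In a case study, a loop with an infinite upward gain margin becomes unstable at a $5\%$ gain error once a thin layer is added.
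\end{abstract}

\section{Introduction}
A reset controller is a linear controller in which a state is multiplied by a coefficient $\gamma$ whenever the error reaches zero \cite{Clegg,Beker}. Integral sliding-mode control \cite{Utkin} adds to a nominal controller a term that cancels matched uncertainty, so that the plant moves as its nominal model would. Zhang and Freidovich \cite{ZF} combined the two, using a boundary layer of thickness $\delta$. They showed that resets do not affect the sliding variable, and derived an ultimate bound from a quadratic Lyapunov function of the reset loop.

Their matched disturbance has a bounded derivative. This excludes an error in the input gain, which is proportional to the control and therefore jumps at each reset. An ideal sliding mode cancels such a jump instantly, whereas a layer needs a time of order $\delta$. For smooth nominal controllers a short transient of this kind is harmless: fast compensation recovers nominal stability and nominal trajectories \cite{ShimJo,FK,CA}. In a reset loop, however, the transient begins exactly when the error is zero, so it may trigger the next reset. We therefore ask: \emph{under an uncertain input gain, does the RC-ISMC system converge to the nominal reset loop as $\delta\to0$, and if not, to what?}

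Existing results do not settle this. Singular perturbation theory for hybrid inclusions \cite{ST} can accommodate any number of jumps on the set of zero error, but does not identify the number selected. For singularly perturbed impulsive systems it is known that jumps spaced on the fast time scale matter for stability \cite{Rejeb,Haidar}, but there the jump times are exogenous. Continuous ISMC \cite{Chalanga} has been extended to switched systems by making it converge within an assumed dwell time \cite{Galvan}. That smoothing a switch can change its limiting dynamics is a familiar theme \cite{Jeffrey}. To our knowledge, the change of jump law found here has not been described. The contributions, all for the zero-crossing law and matched uncertainty, are the following.
\begin{itemize}
\item We compute the limit along trajectories with nondegenerate crossings, with error $O(\delta)$ on finite intervals. Under a rank condition, we determine exactly when it is the nominal loop.
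\item Without a dwell time, the extra resets occur for every continuous compensator that keeps the sliding variable small and has settled before the first reset.
\item We show that a thin layer can destabilize an ISS reset loop under an arbitrarily small gain error. Loops with the quadratic certificate of \cite{ZF} remain locally stable.
\item We give a corrected trigger with no tuning parameter. For a sufficient switching gain and a thin layer, it recovers nominal trajectories with transversal crossings and keeps every exponentially ISS nominal loop stable.
\end{itemize}

Section~\ref{sec:prel} fixes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:case} treats an example. Section~\ref{sec:conc} lists the limitations. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}
\subsection{System Description}
The plant is the single-input single-output system
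\begin{equation}\label{eq:plant}
\dot x=Ax+B(\theta u+d),\qquad y=Cx,\qquad u=u_r+u_{sm}.
\end{equation}
The gain $\theta>0$ is an unknown constant with nominal value $1$. We consider regulation, with errors $e_s=-x$ and $e=Ce_s$. Tracking with an exact feedforward $u_{ff}$ gives the same error equations, with $(\theta-1)u_{ff}$ added to $d$.

\begin{assum}\label{as:d}
The disturbance is locally absolutely continuous, with $|d|\le\Delta$ and $|\dot d|\le\Delta_1$.
\end{assum}

\subsection{Reset Control System}
As in \cite{ZF}, only the first entry $x_{r1}$ of the controller state is reset:
\begin{equation}\label{eq:rc}
\dot x_r=A_Rx_r+B_Re,\qquad x_{r1}^+=\gamma x_{r1},\qquad u_r=C_Rx_r+D_Re,\qquad |\gamma|<1.
\end{equation}

\begin{defn}\label{def:sol}
Let $\tau\ge0$ be a dwell time. A time $t>0$ is a \emph{reset instant} if the trigger vanishes at $t$, has no zero on some interval $(t-r,t)$, and the preceding reset, if any, occurred at least $\tau$ earlier. One jump is applied at each reset instant. Solutions are left-continuous, are absolutely continuous between resets, and have finitely many resets on compact subintervals of their domain. The trigger is $e$, except in Section~\ref{sec:fix}.
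\end{defn}

Let $\chi=(e_s,x_r)$, and write $e=c\chi$, $u_r=F\chi$ and $\chi^+=J\chi$. Put
\[
A_\chi=\begin{bmatrix}A-BD_RC&-BC_R\\ B_RC&A_R\end{bmatrix},\qquad
B_c=\begin{bmatrix}-B\\0\end{bmatrix}.
\]
Then $\|J\|\le1$, $cJ=c$ and $JB_c=B_c$.

\begin{defn}
The reset loop without ISMC, at gain $\vartheta$, with $\tau=0$ and additive input $f$, is
\[
\cR_\vartheta:\qquad \dot\chi=\bigl(A_\chi+(\vartheta-1)B_cF\bigr)\chi+f,\qquad \chi^+=J\chi .
\]
It is \emph{exponentially ISS} if there are $L_0,b>0$ such that every solution satisfies
\begin{equation}\label{eq:iss}
\|\chi(t)\|\le L_0\ee^{-bt}\|\chi(0)\|+L_0\sup\nolimits_{[0,t]}\|f\|
\end{equation}
on its domain. It is globally exponentially stable (GES) if this holds for $f\equiv0$. The \emph{nominal trajectories} are the solutions of $\cR_1$ with $f\equiv0$.
\end{defn}

\section{Thin-Layer Analysis of the RC-ISMC System}\label{sec:main}
\subsection{Closed-Loop RC-ISMC System}
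We use the ISMC law of \cite{ZF}, scaled so that $C_mB=1$:
\begin{equation}\label{eq:ismc}
s=C_me_s+z,\qquad \dot z=C_m(Ax+Bu_r),\qquad u_{sm}=\rho\operatorname{sat}_\delta(s).
\end{equation}
Here $\rho>0$, and $\operatorname{sat}_\delta(s)$ equals $s/\delta$ in the layer $|s|\le\delta$ and $\operatorname{sgn}s$ outside it. Define the lumped uncertainty $g=(\theta-1)F\chi+d$ and the residual $v=\theta u_{sm}+g$. Substitution gives
\begin{equation}\label{eq:cl}
\dot\chi=A_\chi\chi+B_cv,\qquad \dot s=-v,\qquad \chi^+=J\chi,\qquad s^+=s .
\end{equation}
For $\delta=0$, sliding means $v=0$, so $\chi$ is nominal as long as $|g|<\theta\rho$. For $\delta>0$, inside the layer,
\begin{equation}\label{eq:layer}
\dot s=-s/\eps-g,\qquad \eps=\delta/(\theta\rho).
\end{equation}
The variable $\eta=\chi+B_cs$ is the usual slow coordinate of a high-gain system \cite{KKO}. For every $u_{sm}$, it satisfies
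\begin{equation}\label{eq:eta}
\dot\eta=A_\chi\eta-A_\chi B_cs,\qquad \eta^+=J\eta .
\end{equation}

Let $C_{R1}$ be the first entry of $C_R$. Define
\[
k=CB\,C_{R1},\qquad a(\chi)=cA_\chi\chi,\qquad j(\chi)=(1-\gamma)k\,x_{r1}.
\]
Thus $a=CAe_s-CBu_r$ is the slope that the error would have in the nominal loop. A reset changes $u_r$ by $-(1-\gamma)C_{R1}x_{r1}$. If $u_{sm}$ and $d$ are continuous, it follows that
\begin{equation}\label{eq:slopes}
\dot e=a-CBv,\qquad a^+=a+j,\qquad \dot e^{\,+}=\dot e+\theta j,\qquad j^+=\gamma j .
\end{equation}
If $v$ has settled, the error leaves a reset with slope $a+\theta j$, and the layer then pulls this slope to $a+j$. When the two have opposite signs, the error returns to zero.

\begin{assum}\label{as:tau}
The dwell time $\tau=\tau(\eps)$ satisfies $\tau/\eps\to\kappa\in[0,\infty]$ as $\eps\to0$.
\end{assum}
No dwell time corresponds to $\kappa=0$, and a fixed positive dwell time to $\kappa=\infty$.

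\subsection{The Limit System}
Let $\varphi(T)=(1-\ee^{-T})/T$. It decreases strictly from $\varphi(0)=1$ to $\varphi(\infty)=0$.

\begin{defn}\label{def:cascade}
The \emph{cascade} of a pair $(a,j)$ with $a\ne0$ starts from $W_0=a$. For $n=1,2,\dots$, set
\begin{gather*}
a_n=a+(1+\gamma+\dots+\gamma^{n-1})j,\qquad V_n=W_{n-1}+\theta\gamma^{n-1}j,\\
E_n(T)=T\bigl[a_n+(V_n-a_n)\varphi(T)\bigr].
\end{gather*}
If $a_nV_n<0$, then $E_n$ has a unique positive zero $T_n$. If moreover $T_n>\kappa$, set $W_n=E_n'(T_n)$ and continue. Otherwise stop, and put $N(a,j)=n$. If the cascade never stops, put $N=\infty$. The cascade is \emph{regular} if $N<\infty$, $a_NV_N\ne0$, and $T_N\neq\kappa$ whenever $T_N$ is defined.
\end{defn}

The function $E_n$ describes $e/\eps$ after the $n$th reset, in the fast time $T=t/\eps$. Its departure and return slopes are $V_n$ and $W_n$. The next lemma evaluates $N$.

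\begin{lem}\label{lem:N}
Let $\theta_\kappa=1+(\theta-1)\varphi(\kappa)$, and let $m=-a/j$ if $j\neq0$.
\begin{enumerate}[label=(\roman*)]
\item $N\ge2$ if and only if $j\ne0$ and $m$ lies strictly between $1$ and $\theta_\kappa$.
\item Suppose that $m$ lies strictly between $1$ and $\theta_\kappa$, and that $\gamma(\theta-1)\le0$ or $|m-1|<\min(1,\theta)|\gamma|$. Then the cascade is regular and $N=2$.
\item Suppose that $\kappa=0$, $\gamma>0$, $\theta\ge1/(1-\gamma)$ and $n\ge2$. If $\sum_{i=0}^{n-2}\gamma^i<m<\sum_{i=0}^{n-1}\gamma^i$, then the cascade is regular and $N=n$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:N}.\end{proof}

Define the limit system by
\begin{equation}\label{eq:limit}
\cH_0:\qquad \dot\chi=A_\chi\chi,\qquad \chi^+=J^{N(a(\chi),\,j(\chi))}\chi\quad\text{when } c\chi \text{ reaches } 0 .
\end{equation}
A trajectory $\chi_0$ of $\cH_0$ on $[0,t_f]$ is \emph{regular} if $c\chi_0$ has finitely many zeros $t_i$, all in $(0,t_f)$, each with $a\ne0$ and a regular cascade. We call the $t_i$ its crossings and denote the cascade lengths by $N_i$.

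\begin{thm}\label{thm:limit}
Let Assumptions~\ref{as:d} and \ref{as:tau} hold. Let $\chi_0$ be a regular trajectory of $\cH_0$ on $[0,t_f]$, and fix $\rho$ with
\begin{equation}\label{eq:gain}
\theta\rho>\Delta+|\theta-1|\,\|F\|\sup\|\chi_0\| .
\end{equation}
If $\kappa=\infty$, suppose also that $\limsup_{\eps\to0}\tau$ is less than every gap $t_{i+1}-t_i$. There is $L>0$ such that the following hold whenever $|s(0)|\le\delta$ and $\zeta=\eps+\|\chi(0)-\chi_0(0)\|$ is sufficiently small.
\begin{enumerate}[label=(\roman*)]
\item The RC-ISMC solution exists on $[0,t_f]$ and remains in the layer.
\item It has exactly $N_i$ resets within distance $L\zeta$ of each $t_i$, and no others.
\item Outside these windows $\|\chi-\chi_0\|=O(\zeta)$. For the component $e_s$, this holds on all of $[0,t_f]$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:dich}
If $\gamma k(\theta-1)=0$ or $\kappa=\infty$, every regular trajectory of $\cH_0$ is nominal. In all other cases, suppose that $\theta\rho>\Delta$ and that $e$, $a$, $x_{r1}$ are linearly independent functions of $\chi$. Then, for a nonempty open set of initial states, the error $e$ converges on a finite interval, as $\delta\to0$, to a function different from the nominal error.
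\end{cor}
\begin{proof}Both statements are proved in Appendix~\ref{app:limit}.\end{proof}

\begin{rem}
The first case includes all plants of relative degree at least two, and hence the example of \cite{ZF}. In the second case, the limit $\delta\to0$ differs from the ideal sliding mode $\delta=0$. A dwell time restores the nominal jump law precisely when $\tau/\delta\to\infty$. For finite $\kappa$ it only narrows the affected interval of $m$, to width $|\theta-1|(1-\ee^{-\kappa})/\kappa$.
\end{rem}

The extra resets are not specific to the saturation function. The next result allows any continuous $u_{sm}$, such as the output of a super-twisting controller.

\begin{thm}\label{thm:nogo}
Let $\gamma\ne0$ and $\tau=0$. Let $\chi_0$ be a nominal trajectory with $c\chi_0(0)\ne0$. Suppose that $(a+j)(a+\theta j)<0$ at its first zero $t_1$, and let $x^*\neq0$ be its reset state just before that reset. There are $t_f>t_1$ and $c_0>0$ with the following property. Take any continuous $u_{sm}$ and $d$, and any solution of \eqref{eq:cl} on $[0,t_f]$ with $\chi(0)=\chi_0(0)$. If $|s|\le c_0$ throughout and $|v|\le c_0$ just before the first reset, then the solution resets at least twice, and
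\[
\|\chi(t_f)-\chi_0(t_f)\|\ge\tfrac12|\gamma|(1-|\gamma|)\,|x^*| .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:nogo}.\end{proof}

\subsection{Stability Analysis}
\begin{defn}
Let $d\equiv0$. The RC-ISMC system is \emph{unstable uniformly in $\delta$} if there is $c_1>0$ such that, for every $\rho>0$ and all sufficiently small $\delta$, there are solutions with $s(0)=0$ and arbitrarily small $\chi(0)$ that reach $\|\chi\|\ge c_1\rho$ without leaving the layer.
\end{defn}

We use loops whose reset instants are equally spaced, so that stability reduces to a matrix test; this device is classical \cite{BB}. For $\alpha,k>0$, let
\begin{equation}\label{eq:family}
\begin{gathered}
A=\begin{bmatrix}0&1\\-q&2\sigma\end{bmatrix},\qquad B=\begin{bmatrix}1\\ \alpha+2\sigma\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\\
\dot x_{ri}=-\alpha x_{ri}+e\quad(i=1,2),\qquad u_r=kx_{r1}+k'x_{r2}.
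\end{gathered}
\end{equation}
The state $x_{r2}$ is omitted if $k'=0$. The plant transfer function is $(p+\alpha)/(p^2-2\sigma p+q)$, and its zero cancels the controller pole. For a gain $\vartheta$ with $\omega^2=q+\vartheta(k+k')-\sigma^2>0$, take $\omega>0$ and define
\begin{equation}\label{eq:Pi}
\begin{gathered}
\lambda=\ee^{\sigma\pi/\omega},\qquad \mu=\ee^{-\alpha\pi/\omega},\qquad K=\frac{\vartheta k(\lambda+\mu)}{(\alpha+\sigma)^2+\omega^2},\\
\Pi_\vartheta(\gamma)=\begin{bmatrix}(1-\gamma)K-\lambda&(1-\gamma)\mu\\ \gamma K&\gamma\mu\end{bmatrix}.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:family}
For the loop \eqref{eq:family}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\Pi_\vartheta(\gamma)$ is Schur, then $\cR_\vartheta$ is GES.
\item Suppose in addition that each vector $\Pi_\vartheta(\gamma)^n(1-\gamma,\gamma)^\top$, $n\ge1$, has a nonzero first entry or a second entry of modulus less than $1$. Then $\cR_\vartheta$ is exponentially ISS.
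\item Let Assumption~\ref{as:tau} hold. Suppose that $\Pi_1(\gamma^2)$ has a real eigenvalue $\nu$ whose modulus exceeds both $1$ and the modulus of the other eigenvalue. Suppose that $m=\lambda(1+\gamma)/(\lambda+\nu)$, evaluated at $\vartheta=1$, satisfies the hypotheses of Lemma~\ref{lem:N}(ii). Then the RC-ISMC system is unstable uniformly in $\delta$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:family}.\end{proof}

\begin{thm}\label{thm:unstable}
Let Assumption~\ref{as:tau} hold, and suppose that either
\[
\text{(a)}\ \ 0<|\theta-1|<|\gamma|,\ \ \kappa<\infty,\qquad\text{or}\qquad
\text{(b)}\ \ \gamma>0,\ \ 0<\theta<\tfrac{1+\gamma}2,\ \ \kappa=0 .
\]
Then there are a controllable second-order minimum-phase plant and a two-state controller \eqref{eq:rc} such that:
\begin{enumerate}[label=(\roman*)]
\item $\cR_\vartheta$ is GES for every $\vartheta$ between $1$ and $\theta$, and $\cR_1$ and $\cR_\theta$ are exponentially ISS;
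\item the RC-ISMC system with true gain $\theta$ is unstable uniformly in $\delta$.
\end{enumerate}
In case (b), both $A$ and $A_\chi$ can be taken Hurwitz.
\end{thm}
\begin{proof}See Appendix~\ref{app:unstable}.\end{proof}

\begin{rem}
Case (a) allows $\tau=\kappa\eps>0$, so the instability is not caused by Zeno solutions. It does not contradict \cite{ZF}, where $\theta=1$. The next lemma shows that the quadratic certificate used there, unlike ISS alone, also protects local stability when $\theta\ne1$.
\end{rem}

\begin{lem}\label{lem:quad}
Let Assumption~\ref{as:d} hold. Suppose that $P>0$ satisfies $A_\chi^\top P+PA_\chi<0$, and $\chi^\top(J^\top PJ-P)\chi\le0$ whenever $c\chi=0$. For every $\theta>0$ there are $L,b>0$ such that, for small $\eps$ and any $\tau$,
\[
\|\chi(t)\|+\eps|v(t)|\le L\ee^{-bt}\bigl(\|\chi(0)\|+\eps|v(0)|\bigr)+L\eps\Delta_1
\]
as long as the solution remains in the layer. For $d\equiv0$, the origin is thus locally exponentially stable.
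\end{lem}
\begin{proof}See Appendix~\ref{app:quad}.\end{proof}

\subsection{A Corrected Reset Trigger}\label{sec:fix}
Keep $e$ as the input of \eqref{eq:rc}, but use the trigger
\begin{equation}\label{eq:trigger}
\bar e=e-CB\,s=c\eta .
\end{equation}
This signal is available to the controller. Filtered triggers are already used to limit multiple resets; see, e.g., \cite{Natu}. The choice \eqref{eq:trigger} is exact in the following sense. By \eqref{eq:eta}, for every $\theta$, $d$ and $u_{sm}$, the variable $\eta$ follows the nominal loop, \emph{including its reset rule}, with input $f=-A_\chi B_cs$.

\begin{thm}\label{thm:fix}
Use the trigger \eqref{eq:trigger} with $\tau=0$. Let $\theta>0$, and let $d$ be measurable with $|d|\le\Delta$; no rate bound is needed.
\begin{enumerate}[label=(\roman*)]
\item Let $\chi_0$ be a nominal trajectory on $[0,t_f]$ satisfying \eqref{eq:gain}. Suppose that $c\chi_0$ has finitely many zeros, all in $(0,t_f)$ and with $a(a+j)\ne0$. Then the conclusions of Theorem~\ref{thm:limit} hold with every $N_i=1$.
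\item Suppose that $\cR_1$ satisfies \eqref{eq:iss} and that $\theta\rho>\Delta+|\theta-1|\|F\|L_0R$ for some $R>0$. There is $L>0$ such that, for small $\delta$, every solution with $\|\chi(0)\|\le R$ and $|s(0)|\le\delta$ remains in the layer and satisfies
\[
\|\chi(t)\|\le L_0\ee^{-bt}\|\chi(0)\|+L\delta .
\]
If it is defined for all $t\ge0$, then $\limsup_{t\to\infty}(\|\chi\|+|s|)\le L\eps\Delta$. For $d\equiv0$, the origin is stable and these solutions converge to it.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:fix}.\end{proof}

\section{Case Study: A First-Order Reset Element}\label{sec:case}
\subsection{System Design}
The controller constructed for Theorem~\ref{thm:unstable} is chosen for ease of proof, and its linear part cancels. The effect also occurs with an ordinary first-order reset element. Take the plant $(p+\frac12)/(p(p-1))$ and
\[
\dot x_r=-\tfrac12x_r+e,\qquad x_r^+=-\tfrac12x_r,\qquad u_r=\tfrac54x_r .
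\]
This is \eqref{eq:family} with $\sigma=\alpha=\frac12$, $q=k'=0$, $k=\frac54$ and $\gamma=-\frac12$. Without resets the loop is unstable. All numbers below are evaluations of \eqref{eq:Pi}.

\subsection{Stability without the ISMC Layer}
Let $\vartheta\ge1$. Then $\omega^2=(5\vartheta-1)/4\ge1$, $\lambda=\ee^{\pi/(2\omega)}\in(1,4.82)$, $\mu=1/\lambda$, and $K=(\lambda+\mu)(\omega^2+\frac14)/(1+\omega^2)$. The matrix $\Pi=\Pi_\vartheta(-\frac12)$ has determinant $\frac12$, so it is Schur if $|\operatorname{tr}\Pi|<\frac32$.

From $K\ge\frac58(\lambda+\mu)$ we get $\operatorname{tr}\Pi>-\lambda/16>-\frac32$. Moreover,
\[
\frac32-\operatorname{tr}\Pi=\frac{9(\lambda+\mu)}{8(1+\omega^2)}-\frac{(\lambda-1)(\lambda-2)}{2\lambda},\qquad \omega=\frac{\pi}{2\ln\lambda}.
\]
This is positive for $\lambda\le2$. For $2<\lambda\le3$, the first fraction exceeds $0.45$ and the second is at most $\frac13$. For $3<\lambda<4.82$, the corresponding bounds are $1.22$ and $1.12$. Hence the loop is GES for \emph{every} gain $\vartheta\ge1$.

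At $\vartheta=1$ we have $\lambda=4.81048$, $\mu=0.20788$, $K=3.13647$ and $\operatorname{tr}\Pi=-0.20971$. Both eigenvalues have modulus $1/\sqrt2$. The first three vectors in Lemma~\ref{lem:family}(ii) are
\[
(-0.315,\,-2.300),\qquad(-0.684,\,0.732),\qquad(0.301,\,0.997).
\]
Their second entries obey $X_{n+1}=(\operatorname{tr}\Pi)X_n-\frac12X_{n-1}$, so $|X_n|<1$ for all $n\ge2$. The nominal loop is therefore exponentially ISS.

\subsection{Effect of the ISMC Layer}
The eigenvalues of $\Pi_1(\frac14)$ are $\nu=-2.5059$ and $0.0998$, which gives $m=1.0437$. For $\theta>1$ we have $\gamma(\theta-1)<0$. By Lemma~\ref{lem:family}(iii), the RC-ISMC system is unstable uniformly in $\delta$ whenever
\[
(\theta-1)\varphi(\kappa)\ge0.044 .
\]
Without a dwell time, this includes $\theta=1.05$. At $\theta=2$, it includes the dwell time $\tau=20\eps$. The nominal decay factor of $0.71$ per half-cycle is replaced, on these solutions, by a growth factor close to $2.5$. With the trigger $\bar e=e-s$ and $\tau=0$, Theorem~\ref{thm:fix} restores stability for each $\theta>0$ and all sufficiently small $\delta$.

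\section{Conclusion}\label{sec:conc}
Under an uncertain input gain, the transient that a reset excites in the boundary layer can trigger further resets. Their effect persists as the layer shrinks, replaces $\gamma$ by $\gamma^N$, and can destabilize an ISS loop. Triggering on $e-CBs$ removes this mechanism.

The results concern the zero-crossing law of Definition~\ref{def:sol}. Sector laws, sign detectors with memory \cite{BB}, unmatched disturbances, noise and actuator dynamics are not covered. The convergence statements are for finite intervals and exclude degenerate crossings. The stability estimates apply to solutions on their domains; we do not prove that Zeno behavior is absent when $\tau=0$. Finally, we give sufficient conditions for stability and for instability with the uncorrected trigger, but no exact criterion.

\appendix
\subsection{Proof of Lemma \ref{lem:N}}\label{app:N}
\begin{proof}
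Since $E_n'(T)=a_n+(V_n-a_n)\ee^{-T}$ and $0<\ee^{-T}<\varphi(T)$ for $T>0$, at the zero $T_n$ we have
\begin{equation}\label{eq:return}
E_n'(T_n)/a_n=1-\ee^{-T_n}/\varphi(T_n)\in(0,1).
\end{equation}
If $j=0$, then $a_1=V_1=a$ and $N=1$. Otherwise, scale the pair so that $j=1$ and $a=-m$.

(i) We have $E_1(T)/T=1-m+(\theta-1)\varphi(T)$. This changes sign at some $T>\kappa$ exactly when $m$ is strictly between $1$ and $\theta_\kappa$.

(ii) Here $a_1=1-m$ has the sign of $1-\theta$, while $a_2=a_1+\gamma$ and $V_2=W_1+\theta\gamma$. If $\gamma(\theta-1)\le0$, then both $a_2$ and $V_2$ have the sign of $a_1$, by \eqref{eq:return}. If $|a_1|<\min(1,\theta)|\gamma|$, both have the sign of $\gamma$. In either case $a_2V_2>0$.

(iii) Put $a_0=a$. Then $a_i<0$ for $i<n$, and $a_n>0$. Since $m<1/(1-\gamma)$, we also have $a_{i-1}>-\gamma^{i-1}/(1-\gamma)$. Inductively, \eqref{eq:return} gives $W_{i-1}\ge a_{i-1}$ for $i\le n$, and hence $V_i>0$. The cascade continues for $i<n$ and stops at $n$, with $a_nV_n>0$.
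\end{proof}

\subsection{Proof of Theorem \ref{thm:limit} and Corollary \ref{cor:dich}}\label{app:limit}
\begin{proof}
We first replace $\operatorname{sat}_\delta(s)$ by $s/\delta$, so that \eqref{eq:layer} always holds. Step 4 justifies this.

\textit{Step 1: Estimates for arbitrary reset instants.}
The quantity $\|\eta\|+|s|$ does not increase at resets. By \eqref{eq:layer} and \eqref{eq:eta}, its derivative is at most a constant times $\|\eta\|+|s|+1$, uniformly in $\eps$, because the term $-|s|/\eps$ can be dropped. Hence $\chi$ and $g$ are uniformly bounded on $[0,t_f]$. Then \eqref{eq:layer} gives $s=O(\eps)$, so $v=s/\eps+g$ is bounded.

Between resets, $\dot g=(\theta-1)F\dot\chi+\dot d$ is bounded and $\dot v=-v/\eps+\dot g$. On a reset-free interval starting at $t'$, we therefore have
\begin{equation}\label{eq:flow}
\chi(t)=\ee^{A_\chi(t-t')}\chi(t'^+)+O(\eps),\qquad v(t)=v(t'^+)\ee^{-(t-t')/\eps}+O(\eps),
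\end{equation}
where the first estimate follows from \eqref{eq:eta}. These bounds also hold when the flow is continued with resets suppressed. We use that continuation to locate the next zero.

\textit{Step 2: The first reset of a crossing.}
Fix a small $r>0$ such that the intervals $[t_i-r,t_i+3r]$ are disjoint and lie in $(0,t_f)$. Require also that the slope of $c\,\ee^{A_\chi(t-t_i)}\chi_0(t_i)$ does not vanish for $|t-t_i|\le r$. Step 3 imposes finitely many further upper bounds on $r$, independent of $\zeta$.

Suppose that the resets before $t_i-r$ are as claimed, and that $\chi=\chi_0+O(\zeta)$ and $v=O(\eps)$ at that time. For $i=1$, this follows from \eqref{eq:flow}. On $[t_i-r,t_i+r]$, the continued error and its derivative are within $O(\zeta)$ of $c\,\ee^{A_\chi(t-t_i)}\chi_0(t_i)$ and its derivative. The first zero thus occurs at $t_i+O(\zeta)$, with $\chi=\chi_0(t_i)+O(\zeta)$ and $\dot e=W_0+O(\zeta)$. The dwell time has elapsed, so this zero is a reset instant.

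\textit{Step 3: The cascade.}
Suppose that the $n$th reset of this crossing occurs at $t'=t_i+O(\zeta)$, with $\chi(t')=J^{n-1}\chi_0(t_i)+O(\zeta)$ and incoming slope $W_{n-1}+O(\zeta)$. By \eqref{eq:slopes}, just after it $a(\chi)=a_n+O(\zeta)$ and $\dot e=V_n+O(\zeta)$. Hence $-CBv(t'^+)=V_n-a_n+O(\zeta)$. For $t=t'+\eps T$ and $0<\eps T\le2r$, estimate \eqref{eq:flow} and integration give
\begin{equation}\label{eq:fast}
\dot e(t)=E_n'(T)+O(\zeta)+O(\eps T),\qquad \frac{e(t)}{\eps T}=\frac{E_n(T)}{T}+O(\zeta)+O(\eps T).
\end{equation}
The $O(\eps T)$ terms come from $a(\ee^{A_\chi\eps T}J^n\chi_0(t_i))-a_n$, so their constants do not depend on $r$.

The function $E_n(T)/T$ moves monotonically from $V_n$ to $a_n$. If $a_nV_n>0$, it is bounded away from zero. For small $r$, and then small $\zeta$, the error has no zero on $(t',t'+2r]$.

If $a_nV_n<0$, use \eqref{eq:return} to choose a compact neighborhood of $T_n$ in $(0,\infty)$ on which $E_n'\ne0$. Outside it, $E_n(T)/T$ is bounded away from zero, so the error again has no zero. Inside it, the remainders in \eqref{eq:fast} are $O(\zeta)$. There is therefore exactly one zero, at $T=T_n+O(\zeta)$, with slope $E_n'(T_n)+O(\zeta)$. For small $\zeta$, it is a reset instant if $T_n>\kappa$, and is ignored if $T_n<\kappa$. Induction on $n$ yields exactly $N_i$ resets.

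\textit{Step 4: Conclusion of the induction.}
After the last reset, $\chi=J^{N_i}\chi_0(t_i)+O(\zeta)$. By \eqref{eq:flow}, $\chi=\chi_0+O(\zeta)$ once both this reset and $t_i$ have passed. Since $c\chi_0$ is bounded away from zero on $[t_i+r,t_{i+1}-r]$, no reset occurs there, and $v(t_{i+1}-r)=O(\eps)$. This is the hypothesis of Step 2 for $i+1$. The final interval is treated in the same way. The estimate for $e_s$ extends across the windows because $e_s$ is uniformly Lipschitz.

As $\|J\|\le1$, we have $\|\chi\|\le\sup\|\chi_0\|+O(\zeta)$ also inside the windows. By \eqref{eq:gain}, $|g|<\theta\rho$. Then \eqref{eq:layer} gives $|s|\le\eps\theta\rho=\delta$, so the saturation is inactive. This proves the theorem.

\textit{Step 5: The corollary.}
If $k=0$, $\theta=1$ or $\kappa=\infty$, Lemma~\ref{lem:N}(i) gives $N=1$. If $\gamma=0$, then $J^N=J$.

In the remaining cases $\theta_\kappa\ne1$. By linear independence, there is $\chi_*$ with $c\chi_*=0$ and $j\ne0$ whose ratio $m$ lies strictly between $1$ and $\theta_\kappa$, with $|m-1|<\min(1,\theta)|\gamma|$. Scale $\chi_*$ down so that \eqref{eq:gain} holds. For small $r$, all limit trajectories starting near $\ee^{-A_\chi r}\chi_*$ are regular on $[0,2r]$, with one crossing and $N=2$. They leave it with slope $a+(1+\gamma)j$, whereas the nominal slope is $a+j$.
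\end{proof}

\subsection{Proof of Theorem \ref{thm:nogo}}\label{app:nogo}
\begin{proof}
The sign condition implies $a\ne0$. Put $t_f=t_1+r$, with $r\le1$ so small that $c\chi_0$ has the sign of $a+j$ on $(t_1,t_f]$. We choose $c_0\le1$ after $r$. By \eqref{eq:eta}, $\chi$ is bounded, and the first estimate in \eqref{eq:flow} holds with $c_0$ in place of $\eps$. The constants are independent of $u_{sm}$, $d$ and $r$.

The first zero of $e$ is therefore at some $t'=t_1+O(c_0)$, where $\chi=\chi_0(t_1)+O(c_0)$. By \eqref{eq:slopes}, $\dot e(t'^+)=a+\theta j+O(c_0)$. Since $\dot e$ is continuous between resets, $e$ has the sign of $a+\theta j$ just after $t'$.

If there were no reset in $(t',t_f)$, we would have $\chi(t_f)=\chi_0(t_f)+O(c_0)$, and $e(t_f)$ would have the opposite sign. The first zero after $t'$ would then be a reset instant in $(t',t_f)$, a contradiction. So at least two resets occur.

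Each reset multiplies $|x_{r1}|$ by $|\gamma|<1$, and $\dot x_{r1}$ is uniformly bounded. Hence $|x_{r1}(t_f)|\le\gamma^2|x^*|+O(r+c_0)$. The nominal value has modulus $|\gamma||x^*|+O(r)$. The claim follows for small $r$ and $c_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:family}}\label{app:family}
\begin{proof}
\textit{Step 1: The return map.}
Let $a$ denote the unforced slope of $e$ at gain $\vartheta$, and let $X=\vartheta kx_{r1}$. In the coordinates $(e,a,X,x_{r2})$, the unforced loop is
\begin{gather*}
\dot e=a,\qquad \dot a=2\sigma a-(\sigma^2+\omega^2)e,\qquad \dot X=-\alpha X+\vartheta ke,\\
a^+=a+(1-\gamma)X,\qquad X^+=\gamma X .
\end{gather*}
The state $x_{r2}$ is a stable filter of $e$, so for (i) and (ii) it suffices to treat $\xi=(e,a,X)$.

On the line $Z=\{e=a=0\}$, the state decays without resets. Off $Z$, successive zeros of $e$ are $\pi/\omega$ apart. Starting from a zero, $e(t)=(a/\omega)\ee^{\sigma t}\sin\omega t$. Integration shows that $(a,X)$ arrives at the next zero as $(-\lambda a,\,Ka+\mu X)$. Applying the reset gives the matrix $\Pi_\vartheta(\gamma)$, which proves (i).

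\textit{Step 2: Generalized solutions.}
We deduce ISS from homogeneity and compactness, in the spirit of \cite{NTZ}. Call an unforced trajectory \emph{generalized} if, besides its ordinary resets, it may reset at $t=0$ when $e(0)=0$, and may make an extra reset whenever it is on $Z\setminus\{0\}$, even directly after another reset.

An extra reset maps $(0,0,X)$ to $X(0,1-\gamma,\gamma)$. From there the trajectory either never meets $Z$ again, or first meets it after a fixed number of half-cycles. In the latter case, the hypothesis of (ii) says that $X$ has been multiplied by a fixed factor of modulus less than $1$. Together with Step 1, this shows that generalized solutions decay exponentially, uniformly.

\textit{Step 3: Small inputs.}
Use the norm $\|\xi\|^2=e^2+(a+X)^2+X^2$, which does not increase at resets. For some $L$, all solutions then satisfy
\begin{equation}\label{eq:growth}
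\|\xi(t)\|\le\ee^{L(t-t')}\bigl(\|\xi(t')\|+L(t-t')\sup\|f\|\bigr),\qquad t\ge t' .
\end{equation}
Given $r>0$, choose $T\ge2$ such that generalized solutions from the unit ball have norm less than $r$ after time $T-1$. We claim that, for some $f_0>0$, every solution on $[0,T]$ with $\|\xi(0)\|\le1$ and $\|f\|\le f_0$ has $\|\xi\|\le r$ at some time.

Otherwise there is a sequence of such solutions with $f_0\to0$ and $\|\xi\|>r$ on $[0,T]$. They are uniformly bounded, and uniformly Lipschitz between resets. If two consecutive resets are at most $h$ apart, then $\dot e$ has zero mean between them, so $a=O(h+f_0)$ there. If three resets occurred within time $h$, this would hold on both sides of the middle one. The jump $(1-\gamma)X$, and hence $\xi$, would then be $O(h+f_0)$ at that instant, which is impossible for small $h$ and $f_0$. The number of resets is therefore uniformly bounded.

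Pass to a subsequence along which the initial states, the reset instants and the states at these instants converge. The limit flows without input and resets only at $e=0$. At most two resets merge, and then $a=0$ between them. Every zero in $(0,T)$ reached with $a\ne0$ carries a reset, since otherwise the approximating errors would change sign on a reset-free interval. Thus the limit is a generalized solution on $[0,T)$ with norm at least $r$. This contradiction proves the claim.

Take $r$ and $f_0$ small. By the claim and \eqref{eq:growth}, $\|\xi(t)\|\le\frac12$ at some $t\in[1,T]$. By homogeneity, every solution on $[0,T]$ has $\|\xi(t)\|\le\frac12\max(\|\xi(0)\|,\sup\|f\|/f_0)$ at some $t\in[1,T]$. Iterating this bound, and using \eqref{eq:growth} in between, proves (ii).

\textit{Step 4: An expanding cone for $\cH_0$.}
Let $\vartheta=1$ and $t_h=\pi/\omega$. On $\ker c$, consider $M=J^2\ee^{A_\chi t_h}$. Its eigenvalues are those of $\Pi_1(\gamma^2)$, together with $\mu<1$ if $x_{r2}$ is present. Let $w_*$ be an eigenvector for $\nu$. Its slope $a_*=a(w_*)$ is nonzero, because the upper right entry of $\Pi_1(\gamma^2)$ is nonzero.

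The flow from $w_*$ reaches the next zero with slope $-\lambda a_*$. Two resets add $(1+\gamma)j$ to this slope and produce $\nu a_*$. The ratio at that crossing is therefore $m=\lambda(1+\gamma)/(\lambda+\nu)$.

On the complementary $M$-invariant subspace, choose a norm with $|Mw'|\le\nu'|w'|$ and $\nu'<|\nu|$. Let $S=\{w_*+w':|w'|\le r\}$. For small $r$, every $w\in S$ has $a(w)\ne0$, and its next crossing satisfies Lemma~\ref{lem:N}(ii).

Put $Q=\ee^{A_\chi t_h/2}$. The trajectory $\chi_0$ of $\cH_0$ from $Qw$ is regular on $[0,5t_h/4]$. Its only crossing is at $t_h/2$, and afterwards it equals $Q\ee^{A_\chi(t-t_h)}Mw$. Hence $cQ^{-1}\chi_0$ has a simple zero at $t_h$.

\textit{Step 5: Transfer to $\delta>0$.}
Fix a gain $\rho_1$ satisfying \eqref{eq:gain}, with $\Delta=0$, for all these trajectories. Start the RC-ISMC system with this gain at $\chi=Qw$ and $|s|\le\theta\rho_1\eps$. By Theorem~\ref{thm:limit} and the intermediate value theorem, at a time near $t_h$ the vector $Q^{-1}\chi$ lies in $\ker c$ and equals $Mw+o(1)$. The remainder is uniform on the compact set $S$, since the theorem allows convergent sequences of initial states. For small $\eps$, the state at that time is thus $\nu_1Qw_1$, with $w_1\in S$ and $|\nu_1|\ge(1+|\nu|)/2>1$. The dwell time has elapsed by then.

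Inside the layer, the system is homogeneous and depends on $(\rho,\delta)$ only through $\eps$. For any $\rho$, the same step can therefore be made from $\chi=\ell Qw$ with $|s|\le|\ell|\theta\rho_1\eps$, provided $|\ell|\rho_1\le\rho$. It replaces $\ell$ by $\nu_1\ell$ and preserves the condition on $s$. Starting from $s=0$ and any small $\ell\ne0$, repeat until $|\ell|>\rho/\rho_1$. This proves (iii), with $c_1=\min_{w\in S}\|Qw\|/\rho_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unstable}}\label{app:unstable}
\begin{proof}
\textit{Step 1: Parameters.}
Choose $m_0$ satisfying the hypotheses of Lemma~\ref{lem:N}(ii), and $\lambda>0$, such that
\begin{equation}\label{eq:choice}
\max\bigl(|1-m_0|,\,|\theta-m_0|\bigr)<m_0/\lambda<|1+\gamma-m_0| .
\end{equation}
In case (a), take $m_0$ strictly between $1$ and $\theta_\kappa$, close to $1$. The outer terms of \eqref{eq:choice} are then close to $|\theta-1|$ and $|\gamma|$, so a suitable $\lambda$ exists. In case (b), take $\max(\theta,\frac12)<m_0<\frac{1+\gamma}2$ and $\lambda$ slightly less than $1$.

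In \eqref{eq:family}, set $\sigma=(\ln\lambda)/\pi$, $q=\sigma^2+1$ and $k'=-k$. Then $\omega=1$ for all $\vartheta$. For each $\alpha$, choose $k$ so that $K=\vartheta\lambda/((1-\gamma)m_0)$. The plant has poles $\sigma\pm\mathrm i$ and zero $-\alpha$, so it is controllable and minimum phase. The eigenvalues of $A_\chi$ are $\sigma\pm\mathrm i$ and $-\alpha$. In case (b), $\sigma<0$.

\textit{Step 2: Stability without the layer.}
As $\alpha\to\infty$, we have $\mu\to0$. The matrix $\Pi_\vartheta(\gamma)$ tends, uniformly for $\vartheta$ between $1$ and $\theta$, to a matrix with zero second column and upper left entry $\lambda(\vartheta-m_0)/m_0$. By \eqref{eq:choice}, it is Schur for large $\alpha$.

For $\vartheta\in\{1,\theta\}$, that entry is nonzero. Take $R$ so large that the cone $|X|\le R|a|$ contains $(1-\gamma,\gamma)$ and has the first column of the limit matrix in its interior. The limit matrix maps all nonzero vectors of this cone into its interior. By compactness, so does $\Pi_\vartheta(\gamma)$ for large $\alpha$. The first entries in Lemma~\ref{lem:family}(ii) therefore never vanish, and (i) follows.

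\textit{Step 3: Instability with the layer.}
One eigenvalue of $\Pi_1(\gamma^2)$ tends to $0$. The other, $\nu$, tends to $\lambda(1+\gamma-m_0)/m_0$, which has modulus greater than $1$ by \eqref{eq:choice}. Both are real for large $\alpha$, and $\lambda(1+\gamma)/(\lambda+\nu)\to m_0$. The hypotheses of Lemma~\ref{lem:N}(ii) are open in $m$, so Lemma~\ref{lem:family}(iii) applies for a fixed large $\alpha$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:quad}}\label{app:quad}
\begin{proof}
Write $\|\chi\|_P=(\chi^\top P\chi)^{1/2}$, and set
\[
U=\|\chi\|_P+\eps L_1|v|+\eps L_2|x_{r1}|,\quad L_1=\|B_c\|_P+2,\quad L_2=\frac{L_1|\theta-1|(1-\gamma)|C_{R1}|}{1-|\gamma|}.
\]
At a reset, $\|\chi\|_P$ does not increase, $|v|$ increases by at most $|\theta-1|(1-\gamma)|C_{R1}x_{r1}|$, and $|x_{r1}|$ decreases by $(1-|\gamma|)|x_{r1}|$. Hence $U$ does not increase.

During flows in the layer, $\eps\dot v=-v+\eps(\theta-1)F\dot\chi+\eps\dot d$. For some $b_0>0$, almost everywhere,
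\[
\dot U\le-b_0\|\chi\|_P-2|v|+O(\eps)\bigl(\|\chi\|_P+|v|\bigr)+\eps L_1\Delta_1 .
\]
For small $\eps$, this gives $\dot U\le-\frac12b_0U+\eps L_1\Delta_1$, and the estimate follows. For $d\equiv0$ we have $\eps v=s+\eps(\theta-1)F\chi$, so $U$ is a norm of $(\chi,s)$. Solutions starting near the origin therefore stay in the layer and decay.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fix}}\label{app:fix}
\begin{proof}
\textit{Step 1: Trajectory recovery.}
In Step 1 of Appendix~\ref{app:limit}, the bounds on $\chi$, $s$ and $v$, and the first estimate in \eqref{eq:flow}, use only $|d|\le\Delta$. The new trigger satisfies $\bar e=e+O(\eps)$ and, by \eqref{eq:eta}, $\dot{\bar e}=a(\chi)$. Its slope thus contains no term in $v$.

As in Step 2 of that proof, $\bar e$ first vanishes at $t_i+O(\zeta)$. For a time $2r$ after this reset, its slope is $a+j+O(\zeta+r)\ne0$, so there is no second reset. Step 4 of that proof then applies with $N_i=1$, and needs no estimate of the decay of $v$. This proves (i).

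\textit{Step 2: Invariance of the layer.}
Apply \eqref{eq:iss} to $\eta$. With $L_1=(1+L_0)\|B_c\|+L_0\|A_\chi B_c\|$, we obtain
\begin{equation}\label{eq:chis}
\|\chi(t)\|\le L_0\ee^{-bt}\|\chi(0)\|+L_1\sup\nolimits_{[0,t]}|s| .
\end{equation}
For small $\delta$, this implies $|g|<\theta\rho$ as long as $|s|\le2\delta$. Since $\dot s=-\theta\rho\operatorname{sat}_\delta(s)-g$, the solution cannot leave the layer. The first bound in (ii) now follows from \eqref{eq:chis}.

\textit{Step 3: Small-gain argument.}
By \eqref{eq:layer}, $\sup|s|\le|s(0)|+\eps\sup|g|$. For solutions defined for all time, also $\limsup|s|\le\eps\limsup|g|$. Restarting \eqref{eq:chis} at late times gives $\limsup\|\chi\|\le L_1\limsup|s|$.

Take $\eps L_1|\theta-1|\|F\|\le\frac12$, and use $|g|\le|\theta-1|\|F\|\|\chi\|+\Delta$. Then $\limsup|s|\le2\eps\Delta$ and $\limsup\|\chi\|\le2L_1\eps\Delta$. For $d\equiv0$, the same inequalities give $\sup\|\chi\|\le2L_0\|\chi(0)\|+2L_1|s(0)|$ and a corresponding bound on $s$. This proves stability, and convergence follows by taking $\Delta=0$.
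\end{proof}

\end{document}
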